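# A short convergence proof for a three-term Dai-Kou-type method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed *et al.* proposed a three-term Dai-Kou-type projection method for convex constrained monotone equations. They showed that its iterates converge to a solution when the mapping is monotone and Lipschitz continuous and a solution exists. This paper gives a short, self-contained proof of that theorem, for the same algorithm and under the same assumptions. The search direction is homogeneous, so it only needs to be examined on unit vectors, where it is bounded because its denominators stay away from zero. Each iteration then lowers the squared distance to every solution by at least a fixed multiple of the squared residual. This one inequality yields global convergence, an $O(\epsilon^{-2})$ iteration bound and, under a local error bound at the limit, the linear rate.

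*Keywords:* Nonlinear monotone systems, Dai-Kou method, Convex constraint, Homogeneity, Global convergence

## 1. Introduction

Monotone systems of equations arise in equilibrium models and in the recovery of signals and images. The constrained problem is to solve

$$F(x)=0,\quad x\in C, \tag{1}$$

where $C\subset\mathbb{R}^n$ is nonempty, closed and convex, and $F:\mathbb{R}^n\to\mathbb{R}^n$ is monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0,\quad \forall x,y\in\mathbb{R}^n. \tag{2}$$

Solodov and Svaiter [2] solved monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Wang *et al.* [3] extended this technique to Eq. (1), and Zhang and Zhou [4] combined it with a spectral direction. Ahmed *et al.* [1] built a direction from the Dai-Kou parameter [5] and the three-term structure of Narushima *et al.* [6]. Their main theorem says that the iterates converge to a solution if $F$ is also Lipschitz continuous and Eq. (1) is solvable. Its proof rests on a proposition and three lemmas.

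General analyses of such methods are available. Gonçalves and Menezes [7] gave a framework with safeguarded directions, and Ou and Li [8] gave a unified theory covering several line searches. Jin *et al.* [9] treated an accelerated version of that scheme, and Hamiss *et al.* [10] recently analysed two spectral variants. For unconstrained monotone Lipschitz equations, Kimiaei *et al.* [11] obtained convergence, $O(\epsilon^{-2})$ complexity and, under an error bound, a linear rate, by forcing each direction to satisfy angle and length conditions. A general theorem of this kind can be applied to the method of Ref. [1] only after its direction has been estimated.

The contribution of this paper is a simpler proof of the main theorem of Ref. [1], including the estimate of the direction. It uses two observations. First, a rescaling removes the case-by-case estimation of the length of the direction. Second, the residual at the trial point can be compared directly with the current residual. This removes the usual argument that the trial points are bounded and the trial steps tend to zero. No result of Refs. [1–11] is assumed.

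Section 2 states the method and estimates its direction. Section 3 proves convergence and the rate. Section 4 compares the argument with earlier ones and records what is borrowed, and Section 5 concludes.

## 2. The three-term Dai-Kou method and its algorithm

We write $\|\cdot\|$ for the Euclidean norm and $F_k=F(x_k)$. Fix $r,\mu,\xi>0$. Given a direction $d_k$ and a step-size $\alpha_k>0$, set

$$s_k=\alpha_kd_k,\quad z_k=x_k+s_k,\quad w_k=F(z_k)-F_k+rs_k,\quad \gamma_k=\frac{\|s_k\|^2}{s_k^Tw_k}, \tag{3}$$

$$\beta_k=\frac{F_{k+1}^Tw_k}{d_k^Tw_k}-\frac{\|w_k\|^2F_{k+1}^Td_k}{(d_k^Tw_k)^2},\qquad \beta_k^+=\max\left\{\beta_k,\ \mu\frac{F_{k+1}^Td_k}{\|d_k\|^2}\right\}. \tag{4}$$

The directions of Ref. [1] are $d_0=-F_0$ and

$$d_{k+1}=\begin{cases}-\gamma_kF_{k+1}+\beta_k^+\left(d_k-\dfrac{F_{k+1}^Td_k}{F_{k+1}^Tw_k}\,w_k\right), & \text{if } F_{k+1}^Tw_k\ge\xi\|s_k\|\|F_{k+1}\|,\\[2ex] -\gamma_k\left(F_{k+1}-\beta_kd_k\right), & \text{otherwise.}\end{cases} \tag{5}$$

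The parameters called $\beta_k^{DK2}$, $\beta_k^{DK1}$ and $\beta_k^{DK+}$ in Ref. [1] are $\beta_k$, $\beta_k^+$ and $\gamma_k\beta_k$, respectively.

Throughout, $F$ is monotone. The other two assumptions are those of Ref. [1].

**Assumption 1.** The solution set $\bar C$ of Eq. (1) is nonempty.

**Assumption 2.** There is $L>0$ such that $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb{R}^n$.

**Proposition 1.** *Let $F$ be monotone and let Assumption 2 hold. There are $\vartheta,\psi>0$, depending only on $L,r,\mu,\xi$, with the following property. For any positive step-sizes, and as long as the residuals $F_k$ are nonzero, the directions are well defined and*

$$-F_k^Td_k\ge\vartheta\|F_k\|^2,\qquad \|d_k\|\le\psi\|F_k\|. \tag{6}$$

**Proof.** We take $\vartheta\le1\le\psi$, which settles $k=0$. Suppose Eq. (6) holds at $k$, so that $s_k\ne0$. Write $g=F_{k+1}$, $s=s_k$, $w=w_k$ and $M=L+r$. Monotonicity and Assumption 2 give $s^Tw\ge r\|s\|^2>0$ and $\|w\|\le M\|s\|$. In particular, $d_{k+1}$ is well defined.

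Replacing $d_k$ by its positive multiple $s$ in Eqs. (4) and (5) does not change $d_{k+1}$. We make this replacement and regard $d=d_{k+1}$ as a function of $(g,s,w)$. For $\lambda,\nu>0$, the substitution $(g,s,w)\mapsto(\lambda g,\nu s,\nu w)$ preserves $\gamma_k$ and the choice of branch, and multiplies $\beta_k$ and $\beta_k^+$ by $\lambda/\nu$. It therefore multiplies $d$ by $\lambda$. So we may assume

$$\|g\|=\|s\|=1,\qquad r\le s^Tw\le\|w\|\le M. \tag{7}$$

Now $g,s,w$ are bounded, and the only divisions left are by $s^Tw\ge r$ and, in the first branch, by $g^Tw\ge\xi$. Hence $\|d\|\le\psi$ for a constant $\psi\ge1$ depending only on $L,r,\mu,\xi$.

In the first branch the bracket is orthogonal to $g$, so $-g^Td=\gamma_k$. In the second, with $u=(g^Ts/s^Tw)\,w$,

$$-g^Td=\gamma_k\left(1-g^Tu+\|u\|^2\right)\ge\gamma_k\left(1-\|u\|+\|u\|^2\right)\ge\tfrac34\gamma_k .$$

Since $\gamma_k=1/s^Tw\ge1/M$, we can take $\vartheta=\min\{1,3/(4M)\}$. ∎

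The value of $\psi$ plays no role below. One valid choice is $\psi=(1+B)/r+B(1+M/\xi)$, where $B=\mu+M/r+M^2/r^2$ bounds $|\beta_k|$ and $|\beta_k^+|$ under Eq. (7).

Let $P_C$ be the Euclidean projection onto $C$. We use only the standard fact that

$$\|P_C(x)-y\|\le\|x-y\|,\quad\forall x\in\mathbb{R}^n,\ y\in C. \tag{8}$$

**Algorithm 1** (Ahmed *et al.* [1])

1. Choose $x_0\in C$, $\epsilon\ge0$, $\phi\in(0,2)$, $\delta\in(0,1)$ and $\zeta,r,\mu,\xi>0$. Put $k=0$.
2. If $\|F_k\|\le\epsilon$, return $x_k$. Otherwise form $d_k$ as above.
3. Let $\alpha_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ satisfying
$$-F(x_k+td_k)^Td_k\ge\zeta t\|d_k\|^2, \tag{9}$$
and put $z_k=x_k+\alpha_kd_k$.
4. If $z_k\in C$ and $\|F(z_k)\|\le\epsilon$, return $z_k$. Otherwise put
$$x_{k+1}=P_C\left[x_k-\phi\sigma_kF(z_k)\right],\qquad \sigma_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{10}$$
5. Increase $k$ by one and go to step 2.

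In Ref. [1] the factor $\phi$ appears in the analysis but not in the printed update. Both readings are covered here, since $\phi=1$ is allowed. The choice $\epsilon=0$ gives the untruncated sequence to which the convergence theorem refers.

## 3. Convergence results

**Lemma 1.** *Let $F$ be monotone and let Assumptions 1 and 2 hold. Then Algorithm 1 is well defined. Moreover, there is $\kappa>0$, depending only on $L,r,\mu,\xi,\zeta,\delta,\phi$, such that whenever $x_{k+1}$ is generated,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\kappa\|F_k\|^2,\quad\forall x^*\in\bar C. \tag{11}$$

**Proof.** Let $\alpha$ be the largest member of $\{1,\delta,\delta^2,\dots\}$ with $(L+\zeta)\psi^2\alpha\le\vartheta$. By Assumption 2 and Eq. (6),

$$-F(x_k+\alpha d_k)^Td_k\ge\vartheta\|F_k\|^2-L\alpha\|d_k\|^2\ge\zeta\alpha\|d_k\|^2 .$$

So $t=\alpha$ always satisfies Eq. (9), and $\alpha_k$ exists and lies in $[\alpha,1]$. Eq. (6) also gives $\|d_k\|\ge\vartheta\|F_k\|$. Hence, by Eq. (9) and Assumption 2,

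$$F(z_k)^T(x_k-z_k)\ge\zeta\alpha^2\vartheta^2\|F_k\|^2>0,\qquad \|F(z_k)\|\le(1+L\psi)\|F_k\|. \tag{12}$$

In particular, $F(z_k)\ne0$ and $\sigma_k>0$. Monotonicity gives $F(z_k)^T(z_k-x^*)\ge0$, that is, $F(z_k)^T(x_k-x^*)\ge\sigma_k\|F(z_k)\|^2$. Applying Eq. (8) and expanding the square,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\phi\sigma_kF(z_k)\|^2\le\|x_k-x^*\|^2-\phi(2-\phi)\,\sigma_k^2\|F(z_k)\|^2 .$$

The quotient of the two estimates in Eq. (12) reads $\sigma_k\|F(z_k)\|\ge c\|F_k\|$, where $c=\zeta\alpha^2\vartheta^2/(1+L\psi)$. Take $\kappa=\phi(2-\phi)c^2$. ∎

The main theorem of Ref. [1] is part (1) of the next result.

**Theorem 1.** *Let $F$ be monotone and let Assumptions 1 and 2 hold.*

*(1) If $\epsilon=0$, Algorithm 1 either returns a solution of Eq. (1) or generates a sequence $\{x_k\}$ that converges to a solution.*

*(2) If $\epsilon>0$, it stops after at most $\operatorname{dist}(x_0,\bar C)^2/(\kappa\epsilon^2)$ updates of the form (10).*

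**Proof.** Summing Eq. (11) over the first $N$ updates gives

$$\kappa\sum_{k=0}^{N-1}\|F_k\|^2\le\operatorname{dist}(x_0,\bar C)^2 .$$

Each term of the sum exceeds $\epsilon^2$, which proves part (2).

If $\epsilon=0$, any returned point is a solution. If the algorithm never stops, the sum shows that $F_k\to0$. By Eq. (11), $\{x_k\}$ is bounded, so it has a cluster point $\bar x\in C$, and $F(\bar x)=0$ by continuity. By Eq. (11) with $x^*=\bar x$, the sequence $\|x_k-\bar x\|$ is nonincreasing. A subsequence of it tends to zero, so $x_k\to\bar x$. ∎

This completes the proof of global convergence. The rate theorem of Ref. [1] follows from the same inequality.

**Assumption 3.** For the limit $\bar x$ of $\{x_k\}$, there are $\tau,\varsigma>0$ such that $\tau\operatorname{dist}(x,\bar C)\le\|F(x)\|$ whenever $\|x-\bar x\|\le\varsigma$.

**Theorem 2.** *Let $F$ be monotone, let Algorithm 1 generate an infinite sequence $\{x_k\}$, and let Assumptions 1, 2 and 3 hold. Then $\operatorname{dist}(x_k,\bar C)\to0$ Q-linearly and $x_k\to\bar x$ R-linearly.*

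**Proof.** Let $p_k$ be a point of the closed set $\bar C$ nearest to $x_k$, and put $e_k=\|x_k-p_k\|>0$. For all large $k$, Eq. (11) with $x^*=p_k$ and Assumption 3 give

$$e_{k+1}^2\le e_k^2-\kappa\|F_k\|^2\le(1-\kappa\tau^2)\,e_k^2 .$$

This is the Q-linear rate. By Eq. (11), $\|x_j-p_k\|\le e_k$ for all $j\ge k$, so $\|\bar x-p_k\|\le e_k$. Therefore $\|x_k-\bar x\|\le2e_k$, which is the R-linear rate. ∎

## 4. Comparison with earlier proofs

The table shows what happens to each part of the argument in Ref. [1].

| Step in Ref. [1] | In this paper |
|---|---|
| Sufficient descent | Kept, and checked on unit vectors |
| Three separate estimates of $\Vert d_{k+1}\Vert$ | Replaced by the normalization (7) |
| Termination of the line search by contradiction, then a step-size bound from the last rejected trial | Replaced by one fixed step that always passes |
| Uniform bounds on $F_k$, $z_k$ and $F(z_k)$ | Not needed |
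| The limits $\alpha_k\Vert d_k\Vert\to0$ and $\Vert d_k\Vert\to0$ | Not needed |
| A second chain of estimates for the rate, closed using $\zeta<1$ and $L>1$ | Replaced by Eq. (11), with no such restriction |

Appealing to a general framework does not give a shorter complete proof. The framework of Refs. [8, 9] takes Eq. (6) as a hypothesis, so Proposition 1 is still required. The convergence proof written out in Ref. [9] then bounds $z_k$ and $F(z_k)$, shows that $\alpha_k\|d_k\|\to0$, and derives a contradiction along subsequences of iterates and directions. That route needs only continuity of $F$ once Eq. (6) is known, but here Lipschitz continuity is assumed anyway. The proofs in Ref. [10] also pass through the limit of the trial steps, after a term-by-term estimate of the direction. The methods of Ref. [11] obtain Eq. (6) by altering the direction, which Algorithm 1 does not do.

Several ingredients of our proof are known. The hyperplane estimate and the final cluster point argument are as in Solodov and Svaiter [2]. The orthogonality in the first branch comes from Narushima *et al.* [6]. The bound $3/4$ in the second branch is the square-completion estimate of Hager and Zhang [12] and Dai and Kou [5], which is also used in Ref. [1]. Relative bounds on $\|F(z_k)\|$, in terms of $\operatorname{dist}(x_k,\bar C)$, occur in the rate proofs of Refs. [1, 9]. Residual complexity bounds like Theorem 1(2) are known for related methods, and Ref. [11] is the closest work in that respect. What is offered here is the reduction of the direction to the normalized set (7), and the resulting proof of both theorems of Ref. [1] from Eq. (11) alone.

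## 5. Conclusion

For a monotone Lipschitz mapping with a zero in $C$, the convergence of the three-term Dai-Kou-type method follows from the homogeneity of its direction and a single decrease inequality. The same inequality bounds the number of iterations and, under a local error bound, gives the linear rate. The algorithm, its parameter ranges and the assumptions of Ref. [1] are all retained.

## Data Availability

This work uses no data.

## References

[1] K. Ahmed, M. Y. Waziri, A. S. Halilu, I. A. R. Moghrabi, H. Abdullahi, S. M. Ibrahim, Y. B. Musa, S. Murtala, A. M. Awwal & A. Sambas, "A Dai-Kou-type method with image de-blurring application", Journal of the Nigerian Society of Physical Sciences **7** (2025) 2569.

[2] M. V. Solodov & B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations", in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, M. Fukushima & L. Qi (Eds.), Kluwer, 1998, pp. 355–369.

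[3] C. Wang, Y. Wang & C. Xu, "A projection method for a system of nonlinear monotone equations with convex constraints", Mathematical Methods of Operations Research **66** (2007) 33.

[4] L. Zhang & W. Zhou, "Spectral gradient projection method for solving nonlinear monotone equations", Journal of Computational and Applied Mathematics **196** (2006) 478.

[5] Y. H. Dai & C. X. Kou, "A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search", SIAM Journal on Optimization **23** (2013) 296.

[6] Y. Narushima, H. Yabe & J. A. Ford, "A three-term conjugate gradient method with sufficient descent property for unconstrained optimization", SIAM Journal on Optimization **21** (2011) 212.

[7] M. L. N. Gonçalves & T. C. Menezes, "A framework for convex-constrained monotone nonlinear equations and its special cases", preprint, Optimization Online (2021).

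[8] Y. Ou & L. Li, "A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations", Numerical Algorithms **93** (2023) 1639.

[9] J. Jin, H. Wang & K. Deng, "Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations", arXiv:2403.14924 (2024).

[10] K. Hamiss, M. Alshahrani & M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity", arXiv:2605.15570 (2026).

[11] M. Kimiaei, S. Shabani & M. Breuß, "Subspace methods for min-max problems", arXiv:2609.17375 (2026).

[12] W. W. Hager & H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search", SIAM Journal on Optimization **16** (2005) 170.
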